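# Global Convergence Properties of Monotone and Newton-Like Methods for Nonparametric Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ANNICA algorithm of Shen, Hüper and Smola replaces the Hessian of the Parzen entropy contrast by a scalar, whose sign decides whether a step goes uphill or downhill. We ask whether this freedom of sign is a defect or a necessity. For $m$ sub-Gaussian sources and any fixed bandwidth $h$, every ascent method with short steps fails from a random start, except with probability exponentially small in $m$. For shrinking bandwidths, gradient ascent has a sharp threshold, where $mh^4$ equals minus the mean kurtosis. ANNICA is not stopped by this barrier. For every fixed bandwidth outside a discrete set, it converges to a source with probability bounded below independently of $m$, after a transient of $\log_3\log m+O(1)$ steps. An example shows that this probability need not tend to one.

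## 1 Introduction

A one-unit algorithm for Independent Component Analysis (ICA) combines a contrast function on the unit sphere with a method for optimising it. Shen, Hüper and Smola [1] took the Parzen entropy estimate of [2] as the contrast. To save computation, they replaced its Hessian in Newton's method by a scalar $\tau(x)$, and they proved local quadratic convergence of the resulting algorithm, ANNICA. Far from a solution, $\tau(x)$ may have either sign, so ANNICA is neither an ascent nor a descent method. Standard practice in optimisation would be to enforce monotonicity. We ask whether this would help.

Global convergence is well understood for the kurtosis contrast [3] and for other contrasts that split into a sum over the sources [4,5]. The flow of the kurtosis is studied in [6]. For non-additive contrasts, several obstructions are known. The exact entropy has spurious minima for strongly multimodal sources [7], and Rényi's entropy can fail to be a contrast [8]. FastICA avoids some spurious optima but can have spurious attractors [9]. For a general nonlinearity, recovery from a random start was proved in [10] when there is a single non-Gaussian direction. We know of no global convergence result for ANNICA.

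In this paper we prove three results for $m$ bounded, unskewed sources of nonzero kurtosis and a uniformly random initial point.

1. For sub-Gaussian sources and every fixed bandwidth $h$, a valley of the contrast separates almost the whole sphere from the solutions. Ascent with short steps fails, and for small $h$ so does descent. The same holds for the sample contrast with $n\ge Cm$ observations (Theorem 4.1).
2. As $h\to0$, gradient ascent switches from success to failure when $mh^4$ passes minus the mean kurtosis (Theorem 4.2).
3. ANNICA converges to a source with probability bounded below uniformly in $m$ (Theorem 4.3).

The valley is created by the estimator and needs no multimodality. If the output has small kurtosis $K$ and $h$ is small, the gradient of the contrast is asymptotically that of $K^2/48+h^4K/8$. The first term is the classical approximation of negentropy [11]. The second reverses the landscape for $-3h^4<K<0$. The gradient and $\tau$ both carry the factor $K+3h^4$, so it cancels in the ANNICA step.

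Section 2 fixes the model. Section 3 expands the gradient of the contrast, and Section 4 contains the convergence analysis. Section 5 gives two examples.

## 2 Linear ICA Model

### 2.1 Sources

As in [1], we use whitened data and coordinates in which the mixing matrix is the identity. The correct separations are then the vectors $\pm e_i\in S^{m-1}$. The sources $s_1,\dots,s_m$ are independent, and their laws are taken from a fixed finite list. We assume

$$|s_i|\le M,\qquad \mathbb Es_i=\mathbb Es_i^3=0,\qquad \mathbb Es_i^2=1,\qquad \kappa_i:=\mathbb Es_i^4-3\ne0 .$$

A source is *sub-Gaussian* if $\kappa_i<0$. For $x\in S^{m-1}$ put

$$X=x^\top s,\qquad K(x)=\sum_i\kappa_ix_i^4,\qquad \epsilon(x)=\sum_ix_i^4 .$$

Let $Z$ be an independent standard Gaussian variable, with law $\gamma$ and density $\phi$.

Let $\mathcal P$ be the set of laws $\mu$ with mean zero, variance one and $\mu(|y|>r)\le2e^{-r^2/2M^2}$ for all $r>0$. It contains $\gamma$ and, by Hoeffding's inequality, the law of every $X$. It is weakly compact, and polynomials are uniformly integrable over it.

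Positive constants $c,C$ may change from line to line. They depend on the list of laws and on parameters declared fixed, but never on $m$. We write $\langle y\rangle=2+|y|$.

### 2.2 The Contrast Function and ANNICA

Let $\phi_h(y)=\phi(y/h)/h$. For independent samples $s^{(1)},\dots,s^{(n)}$, the contrast (6) of [1] is

$$\widehat f(x)=\frac1n\sum_{a=1}^n\log\Big(\frac1n\sum_{b=1}^n\phi_h\big(x^\top(s^{(a)}-s^{(b)})\big)\Big).$$

In the ideal model, averages are replaced by expectations. With $\mu$ the law of $X$, this gives

$$f(x)=\mathbb E\,u(X),\qquad u=\log q,\qquad q=\mu*\phi_h. \tag{1}$$

Since $f$ estimates the negative entropy, it is meant to be maximised. A subscript $\gamma$, as in $f_\gamma$, means that $\mu$ is replaced by $\gamma$.

Let $\partial_if$ denote the Euclidean partial derivatives and $\nabla f$ the Riemannian gradient. For general $h$, the scalar (21) of [1] reads

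$$\tau(x)=-\mathbb E\Big[\Big(\frac{q'(X)}{q(X)}\Big)^2\Big]+2\,\mathbb E\Big[\frac{q''(X)}{q(X)}\Big]-\sum_ix_i\partial_if(x). \tag{2}$$

ANNICA normalises $x-\nabla f(x)/\tau(x)$. Thus it iterates the map

$$\psi(x)=\pm\frac{\zeta(x)}{\|\zeta(x)\|},\qquad \zeta(x)=\tau(x)x-\nabla f(x), \tag{3}$$

where the sign is that of $\tau(x)$. If $\tau(x)=0$ and $\zeta(x)\ne0$, we take the plus sign.

## 3 The Gradient of the Contrast Function

### 3.1 An Exact Formula

For $\mu\in\mathcal P$, define a measure $w$ and a function $\Psi$ by

$$w(dz)=\mu(dz)/q(z),\qquad \Psi=u+w*\phi_h .$$

**Lemma 3.1.** *Every interval $I$ of length $h$ has $w(I)\le5h$. For each $j\ge0$,*

$$|u^{(j)}(y)|+|\Psi^{(j)}(y)|\le C_j(h+1/h)^{C_j}\langle y\rangle^{C_j}. \tag{4}$$

*For fixed $h$, these derivatives are jointly continuous in $(\mu,y)\in\mathcal P\times\mathbb R$.*

*Proof.* On $I$ we have $q\ge\phi(1)\mu(I)/h$, which gives the first claim. Summing over intervals gives $|(w*\phi_h)^{(j)}|\le C_jh^{-j}$.

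Since $\mu[-2,2]\ge3/4$, we have $q(y)\ge\frac34\phi_h(\langle y\rangle)$. Hence the probability measure

$$\pi_y(dz)=\phi_h(y-z)\,\mu(dz)/q(y)$$

satisfies $\pi_y(|z-y|>\langle y\rangle+r)\le\frac43e^{-r^2/2h^2}$. The ratio $q^{(j)}/q$ is $h^{-j}$ times the $\pi_y$-mean of a Hermite polynomial in $(z-y)/h$. This proves (4).

If $\mu$ converges weakly, then $q$ and its derivatives converge locally uniformly. So $w$ converges vaguely, and the bound on $w(I)$ controls the tails in $w*\phi_h^{(j)}$. □

The next lemma uses the cumulant expansion of Stein's identity, cf. [12]. Put $\Gamma(x)=\mathbb E\Psi^{(4)}(X)$.

**Lemma 3.2.** *We have*

$$\tau=\mathbb E[\Psi''(X)-X\Psi'(X)],\qquad \zeta=\mathbb E[x\Psi''(X)-s\Psi'(X)].$$

*Moreover,*

$$(\nabla f)_i=\tau x_i+\tfrac16\kappa_ix_i^3\,\Gamma_i,\qquad \zeta_i=-\tfrac16\kappa_ix_i^3\,\Gamma_i, \tag{5}$$

*where the numbers $\Gamma_i(x)$ satisfy*

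$$|\Gamma_i-\Gamma|\le C|x_i|\sup_{|r|\le M}\mathbb E\big|\Psi^{(5)}\big(X+x_i(r-s_i)\big)\big|. \tag{6}$$

*Proof.* Differentiating both occurrences of $x$ in (1), and using that $\phi_h'$ is odd, gives $\partial_if=\mathbb E[s_i\Psi'(X)]$. By Fubini's theorem, $\mathbb E(w*\phi_h)''(X)=\mathbb E[q''(X)/q(X)]$. The formulas for $\tau$ and $\zeta$ follow.

The functional $G\mapsto\mathbb E[s_iG(s_i)-G'(s_i)]$ vanishes on quadratic polynomials and maps $r^3$ to $\kappa_i$. By Taylor's theorem, it equals

$$\tfrac16\kappa_i\,\mathbb EG'''(s_i)+O\big(\sup\nolimits_{[-M,M]}|G^{(4)}|\big).$$

Apply this to $G(r)=\mathbb E\Psi'(X+x_i(r-s_i))$. □

### 3.2 Fixed Bandwidth

**Lemma 3.3.** *Fix $h>0$. Then $|\Gamma_i|\le C$ and $|\Gamma_i-\Gamma|\le C|x_i|$. As $\|x\|_\infty\to0$, uniformly in $m$,*

$$\Gamma(x)\to A:=\frac{3h^4}{(1+h^2)^4},\qquad f(x)=f_\gamma+\frac A{24}K(x)+o(\epsilon(x)). \tag{7}$$

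*Proof.* The bounds follow from (4) and (6). By Lindeberg's theorem and Lemma 3.1, $\Gamma(x)\to\mathbb E\Psi_\gamma^{(4)}(Z)$. A Gaussian integral gives

$$\Psi_\gamma(y)=u_\gamma(y)+\frac{1+h^2}{\sqrt{1+h^2+h^4}}\exp\Big(-\frac{h^2y^2}{2(1+h^2+h^4)}\Big), \tag{8}$$

where $u_\gamma$ is quadratic. The convolution of the last term with $\phi$ is $\exp\big(-h^2y^2/(2(1+h^2)^2)\big)$, whose fourth derivative at zero is $A$.

Now adjoin $m'$ further sources. Let $x'=(1,\dots,1)/\sqrt{m'}$ and $x(t)=(x\sin t,\,x'\cos t)$. By (5),

$$\tfrac{d}{dt}f(x(t))=\tfrac16\sin^3t\cos t\sum_{i\le m}\kappa_ix_i^4\,\Gamma_i(x(t))+O(1/m').$$

Integrate over $[0,\pi/2]$ and let $m'\to\infty$, so that $f(x(0))\to f_\gamma$. □

### 3.3 Small Bandwidth

Let $H$ denote differential entropy.

**Lemma 3.4.** *Fix $\eta\in(0,1)$. Let $h$ be sufficiently small, with $h\ge m^{-1/3}$. Suppose that $\theta:=x_1$ satisfies $\theta^2\le1-\eta$, and that $|x_i|\le\delta:=m^{-2/5}$ for $i\ge2$. Then*

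$$\Gamma=K+3h^4+O\big((h+|\theta|)(\epsilon+h^4)\big),\qquad \Gamma_i=\Gamma+O\big(|x_i|(\epsilon+h^4)\big). \tag{9}$$

*With $Y=\theta s_1+\sqrt{1-\theta^2}Z$, we also have, uniformly as $h\to0$,*

$$f(x)=-H(Y)+o(1),\qquad \tau(x)\le-c\theta^8+o(1). \tag{10}$$

*Proof.* Let $L=B\sqrt{\log(1/h)}$. By (4) and the Gaussian tails, we can fix $B$ so that arguments $|y|>L-1$ contribute $O(h^5)$ to the expectations in $f$, $\tau$, $\Gamma$ and (6). Write $G=\mathcal O(a)$ if $|G^{(j)}(y)|\le Ca\langle y\rangle^C$ for $|y|\le L$ and $j\le14$.

*Step 1: the small coordinates.* Let $\omega=1-\theta^2+h^2$, and let $q_*=e^{u_*}$ be the density of $\theta s_1+\sqrt\omega Z$. Then

$$u_*(y)=-\frac{y^2}{2\omega}-\frac12\log(2\pi\omega)+\log\mathbb E\exp\Big(\frac{2y\theta s_1-\theta^2s_1^2}{2\omega}\Big).$$

Here $s_1$ is bounded and $\omega\ge\eta$. So all derivatives of $u_*$ in $(y,\theta,h^2)$ are polynomially bounded in $y$, and $q_*\ge h^C$ on $[-L,L]$.

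Let $K'$ and $\epsilon'$ be the sums defining $K$ and $\epsilon$, restricted to $i\ge2$. Note that $\eta^2/m\le\epsilon'\le\delta^2\le h^2$. For $|t|\le c/\delta$, the characteristic functions satisfy $\widehat q=\widehat q_*e^{\Lambda}$, where

$$\Lambda(t)=\frac{K't^4}{24}+\sum_{j\ge5}\lambda_jt^j,\qquad|\lambda_j|\le C^j\epsilon'\delta^{j-4}.$$

Fix any $D$. Since $\Lambda$ is bounded on the complex disc $|t|\le\delta^{-1/2}$, a Taylor polynomial of fixed degree approximates $e^\Lambda$ within $O(m^{-D})$ for $|t|\le\log m$. This polynomial is $1+K't^4/24$ plus terms with coefficients $O(\epsilon'\delta)$.

For $\log m\le|t|\le c/\delta$ we have $|\widehat q(t)|\le e^{-\eta t^2/4}$. Beyond that range, $|\widehat q(t)|\le e^{-h^2t^2/2}$, and $h/\delta\ge m^{1/15}$. Fourier inversion therefore gives an Edgeworth expansion of $q$ and its first 14 derivatives with uniform error $O(m^{-D})$. Taking $D$ large, dividing by $q_*$ and taking logarithms, we get

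$$u=u_*+\frac{K'}{24}\frac{q_*^{(4)}}{q_*}+\mathcal O(\epsilon'\delta). \tag{11}$$

*Step 2: the first coordinate.* The characteristic function shows that the Taylor series of $q_*$ in $\theta$ is $q_\gamma+\kappa_1\theta^4q_\gamma^{(4)}/24+O(\theta^5)$. By the derivative bounds on $u_*$,

$$u_*=u_\gamma+\frac{\kappa_1\theta^4}{24}\frac{q_\gamma^{(4)}}{q_\gamma}+\mathcal O(|\theta|^5),\qquad \frac{q_*^{(4)}}{q_*}=\frac{q_\gamma^{(4)}}{q_\gamma}+\mathcal O(|\theta|).$$

Together with (11), this gives

$$u=u_\gamma+\frac K{24}\frac{q_\gamma^{(4)}}{q_\gamma}+\mathcal O\big((h+|\theta|)\epsilon\big). \tag{12}$$

The ratio $q_\gamma^{(4)}/q_\gamma$ is a quartic polynomial with leading coefficient $(1+h^2)^{-4}$.

*Step 3: the term $w*\phi_h$.* For $|y|\le L-1$, write

$$\frac1{q(z)}=\sum_{l=0}^9\frac{(1/q)^{(l)}(y)}{l!}(z-y)^l+R(y,z).$$

Then $\partial_yR=-(1/q)^{(10)}(y)(z-y)^9/9!$. Since $u=\mathcal O(1)$, the values $q(z)$ and $q(y)$ are comparable for $|z-y|\le\sqrt h$. On that range,

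$$|\partial_y^aR|\le C\langle y\rangle^C|z-y|^{10-a}/q(z)\qquad(0\le a\le5).$$

Outside it, $|\partial_y^aR|\le1/q(z)+h^{-C}\langle z-y\rangle^9$, and integration against derivatives of $\phi_h$ leaves $O(h^{-C}e^{-1/4h})$. Using $w(I)\le5h$, we conclude that $\int\phi_h(y-z)R(y,z)\mu(dz)$ and its first five derivatives are $O(h^5\langle y\rangle^C)$.

The Taylor polynomial contributes

$$\sum_{l=0}^9\frac{q(y)\,(1/q)^{(l)}(y)}{l!}\int(z-y)^l\pi_y(dz).$$

These moments have the generating function $r\mapsto e^{h^2r^2/2}q(y+h^2r)/q(y)$. So the sum equals $1+h^2Q(h^2,u',\dots,u^{(9)})$ for a universal polynomial $Q$. The same argument applies to $\gamma$. Subtracting, and using $u-u_\gamma=\mathcal O(\epsilon)$, we obtain

$$(\Psi-\Psi_\gamma)^{(j)}=(u-u_\gamma)^{(j)}+O\big((h^2\epsilon+h^5)\langle y\rangle^C\big)\qquad(j\le5). \tag{13}$$

*Step 4: conclusion.* By (8), $\Psi_\gamma^{(4)}=3h^4+O(h^5\langle y\rangle)$ and $\Psi_\gamma^{(5)}=O(h^5)$. Hence (6), (12) and (13) give (9).

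Let $p$ be the density of $Y$. By (11) and Step 3, the functions $u,\Psi',\Psi''$ differ from $\log p,(\log p)',(\log p)''$ by $O(h^2\langle y\rangle^C)$ on $|y|\le L-1$. Apply Lindeberg's theorem to $X-\theta s_1$ and integrate by parts. This gives $f=-H(Y)+o(1)$ and

$$\tau=-\mathbb EW^2+o(1),\qquad W=Y+p'(Y)/p(Y).$$

Finally, $\mathbb E[WY^3]=\mathbb EY^4-3=\kappa_1\theta^4$, so $\mathbb EW^2\ge\kappa_1^2\theta^8/\mathbb EY^6$. □

## 4 Global Convergence Analysis

From now on the initial point is $x^{(0)}=g/\|g\|$, with $g$ standard Gaussian in $\mathbb R^m$. By the usual bounds on Mills' ratio, the hazard rate of $g_i^2$ satisfies

$$\frac12\le-\frac d{dr}\log\mathbb P(g_i^2>r)\le\frac{1+r}{2r}. \tag{14}$$

### 4.1 Monotone Methods

The first theorem places no restriction on the search directions, and it tolerates a small loss of monotonicity.

**Theorem 4.1.** *Let all sources be sub-Gaussian. In each case below there are $c,C>0$ such that the assertion holds with probability at least $1-Ce^{-cm}$.*

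*(a) Fix any $h>0$, and then a sufficiently small $\delta>0$. Every sequence on $S^{m-1}$ which starts at $x^{(0)}$ and satisfies*

$$\|x^{(k+1)}-x^{(k)}\|\le\delta,\qquad f(x^{(k)})\ge f(x^{(0)})-c\qquad(k\ge0)$$

*has $\|x^{(k)}\|_\infty<\delta$ for all $k$.*

*(b) Fix any $\delta>0$, and then a sufficiently small $h>0$. Every $x$ with $f(x)\le f(x^{(0)})+c$ has $\|x\|_\infty<\delta$.*

*Both statements also hold with $\widehat f$ in place of $f$, provided $n\ge Cm$.*

*Proof.* We have $\mathbb P(\|x^{(0)}\|_\infty>r)\le2me^{-mr^2/2}$. So for any given $c_1>0$, by (7), the inequalities $\|x^{(0)}\|_4<\delta$ and $|f(x^{(0)})-f_\gamma|\le c_1$ fail only with exponentially small probability.

(a) By (7), there is $c_1>0$ such that $f\le f_\gamma-5c_1$ on the shell $\delta\le\|x\|_4\le2\delta$. If $c\le c_1$, the sequence can neither enter this shell nor step over it.

(b) Let $p=\mu*\phi_{h/\sqrt2}$. Jensen's inequality gives $f\ge\int p\log p$, as observed in [13]. Also $f_\gamma\le-\frac12\log(2\pi e)$. Hence $f-f_\gamma\ge D-h^2/4$, where $D$ is the relative entropy of $p$ with respect to the centred Gaussian of equal variance.

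If $\|x\|_\infty\ge\delta$, the fourth cumulant $K(x)$ of $p$ is bounded away from zero. The uniform tail bound and Pinsker's inequality then bound $D$ below, uniformly for $h\le1$. For small $h$ we get $f(x)\ge f_\gamma+5c_1$ with some $c_1>0$, which proves (b).

For the last assertion it suffices to show $\sup_x|\widehat f-f|\le c_1$. We use two standard facts, the Vapnik–Chervonenkis inequality and the concentration of sample covariances [14]. For each $r>0$ and $n\ge C(r)m$, with probability at least $1-4e^{-m}$:

- every half-space has empirical mass within $r$ of its probability;
- the empirical second-moment matrix is within $r$ of the identity in operator norm.

Now $\widehat f(x)$ is the value of $\nu\mapsto\int\log(\nu*\phi_h)\,d\nu$ at the empirical law of $X$. This functional is continuous under weak convergence combined with convergence of second moments, because the integrand converges locally uniformly and is $O(\langle y\rangle^2)$. Since $\mathcal P$ is compact, a sufficiently small $r$ gives the required bound. □

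### 4.2 The Threshold for Gradient Ascent

Let $\bar\kappa=\frac1m\sum_i\kappa_i$, and let $x(t)$ solve $\dot x=\nabla f(x)$ with $x(0)=x^{(0)}$. We compare this flow with the flow of the kurtosis, cf. [6]. The way one coordinate outruns all the others is familiar from spiked tensor models [15].

**Theorem 4.2.** *Let $m\to\infty$ and $m^{-1/3}\le h\to0$, with $\liminf|\bar\kappa+mh^4|>0$. Let $\sigma$ be the sign of $\bar\kappa+mh^4$, and fix $\eta\in(0,1)$. The following holds with probability tending to one.*

*(a) If all sources are sub-Gaussian and $mh^4>|\bar\kappa|$, then $\|x(t)\|_\infty\le C\sqrt{(\log m)/m}$ for all $t\ge0$. Every limit point is a balanced mixture:*

$$x_i^2=(1+o(1))\frac{|\kappa_i|^{-1}}{\sum_j|\kappa_j|^{-1}}\qquad\text{uniformly in }i.$$

*(b) Otherwise, let $I$ maximise $\sigma\kappa_ix_i(0)^2$. Then $x_I(t)^2\ge1-\eta$ for some $t$. If the source laws have finite differential entropy, this holds for all sufficiently large $t$.*

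*Proof.* Put $k_i=\sigma\kappa_i$ and $\widetilde K(x)=\sum_i|\kappa_i|x_i^4$. Case (a) is exactly the case in which all $k_i$ are negative. By the law of large numbers, $mK(x(0))=3\bar\kappa+o(1)$ and $m\widetilde K(x(0))\le C$, with probability tending to one. So for some constant $c_0\in(0,1/3]$, the initial point satisfies

$$\sigma(K+3h^4)\ge3c_0(\widetilde K+h^4). \tag{15}$$

*Step 1: a reference curve.* Define unit vectors $z(\rho)$ by

$$z_i(\rho)^2\propto(g_i^{-2}-k_i\rho)^{-1},$$

for those $\rho\ge0$ for which all terms are positive. Put $p_i=z_i^2$ and $a_i=k_ip_i$. After a time change, $p_i'=p_i(a_i-\sum_jp_ja_j)$. Therefore

$$\sigma K'=2\operatorname{Var}_p(a)\ge0,\qquad\widetilde K'=2\operatorname{Cov}_p(|a|,a)\le\sigma K'.$$

So (15) holds along the whole curve.

*Step 2: integrating the flow.* Let $T$ be the first time at which one of the conditions

$$|x_1|<\theta_0,\qquad\max_{i\ge2}|x_i|<m^{-2/5},\qquad\sigma(K+3h^4)>c_0(\widetilde K+h^4) \tag{16}$$

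fails. If $\theta_0$ is small enough, (9) gives, up to time $T$,

$$\sigma\Gamma_i\ge ch^4,\qquad\Gamma_i/\Gamma_1=1+O(\|x\|_\infty)\in[\tfrac12,2]. \tag{17}$$

Put $v(t)=\|g\|\exp(-\int_0^t\tau)\,x(t)$. By (5),

$$v_i^{-2}=g_i^{-2}-k_i\rho_i,\qquad\rho_i(t)=\int_0^t\frac{\sigma\Gamma_i}{3\|v\|^2}. \tag{18}$$

In both cases we shall show that, up to time $T$ and uniformly in $i$,

$$x_i^2=(1+o(1))\,z_i(\rho_1)^2. \tag{19}$$

By Step 1, this prevents the third condition in (16) from failing.

*Step 3: case (a).* Take $\theta_0=m^{-2/5}$. Then $\rho_i/\rho_1=1+O(m^{-2/5})$, and (19) follows from (18) because $k_i<0$.

The index maximising $|\kappa_i|g_i^2$ also maximises $|\kappa_i|z_i(\rho)^2$ and minimises $z_i(\rho)^2/z_i(0)^2$. This minimum is at most one, so

$$\|z(\rho)\|_\infty\le C\|x(0)\|_\infty\le C\sqrt{(\log m)/m}.$$

Hence $T=\infty$. Since $\|v\|\le\|g\|$, (17) gives $\rho_1\to\infty$, and (19) identifies the limit points.

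*Step 4: escape in case (b).* Relabel so that $I=1$, put $\alpha=k_1g_1^2$, and let $\theta_0$ be a small constant. With probability tending to one,

$$\max_ig_i^2\le3\log m,\quad\|g\|^2\ge\frac m2,\quad\alpha\ge\frac1{\log m},\quad\max_{i\ge2}k_ig_i^2\le\Big(1-\frac1{\log^2m}\Big)\alpha .$$

To see the last bound, condition on the maximising index and on all the other $g_i$. If the runner-up equals $r\in(0,C\log m]$, then by (14) the bound fails with conditional probability $O((1+r)/\log^2m)$.

Up to time $T$ we have $\rho_1<1/\alpha$ by (18), and so $0\le\rho_i\le2/\alpha$. Hence $\|v\|^2\ge cm/\log^2m$, and

$$|x_1|\le\frac{C\log^{3/2}m}{\sqrt{m(1-\alpha\rho_1)}}.$$

This singularity is integrable in $\rho_1$, so (17) gives

$$|\rho_i-\rho_1|\le C\int(|x_1|+m^{-2/5})\,d\rho_1\le Cm^{-2/5}/\alpha .$$

For $i\ge2$ we have $1-k_ig_i^2\rho_1\ge1/\log^2m$. Replacing $\rho_i$ by $\rho_1$ in (18) thus causes a relative error $O(m^{-2/5}\log^4m)$, which proves (19). It also gives $v_i^2\le C\log^3m$ and $x_i^2\le C(\log^5m)/m$ for $i\ge2$.

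So only the first condition in (16) can fail. It does fail in finite time. Indeed, before $T$ we have $\|v\|^2\le Cm\log^3m$, so $\dot\rho_1$ is bounded below, while $\rho_1<1/\alpha$.

*Step 5: approach.* While $\theta_0^2\le x_1^2\le1-\eta$ and $\max_{i\ge2}|x_i|\le m^{-2/5}$, Lemma 3.4 gives $\tau\le-c$ and $|\Gamma_i|\le C$. By (5), every $|x_i|$ with $i\ge2$ then decreases exponentially. So $x_1^2$ reaches $1-\eta$.

*Step 6: no return.* Assume $H(s_1)$ is finite. We need a version of the local minimality of the entropy [7] that is uniform in $m$. Write $X=as_1+bV$, where $a^2+b^2=1$, $b>0$, and $V$ is independent of $s_1$ with law in $\mathcal P$. Let $V'$ be an independent copy of $V$, and let $\chi$ be smooth with compact support. The Donsker–Varadhan inequality for the mutual information of $V$ and $X$ gives

$$\begin{aligned}H(X)-H(as_1)&\ge\mathbb E[bV\chi(X)]-\log\mathbb Ee^{bV'\chi(X)}\\&=\tfrac12b^2\,\mathbb E[2\chi'(s_1)-\chi(s_1)^2]+O(b^3).\end{aligned}$$

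Choose $\chi(y)=y-\kappa_1y^3/\mathbb Es_1^6$ on $[-M,M]$. The last expectation is then $1+\kappa_1^2/\mathbb Es_1^6$. Since $\log|a|=-b^2/2+O(b^4)$, we get $H(X)\ge H(s_1)+cb^2$ for small $b$.

We may assume that $\eta$ is small. By Gibbs' inequality, $f\le-H(X)\le-H(s_1)-c\eta$ on the set $x_1^2=1-\eta$. Entropy is upper semicontinuous at fixed variance, so there is $\eta'<\eta$ with $H(Y)\le H(s_1)+c\eta/2$ when $\theta^2=1-\eta'$. By Step 5, the flow reaches $x_1^2=1-\eta'$. There $f>-H(s_1)-c\eta$ by (10). Since $f$ does not decrease, the flow never returns to $x_1^2=1-\eta$. □

### 4.3 Global Convergence Analysis of ANNICA

It is assumed in [1] that $\tau(e_i)\ne0$. We first check that this excludes few bandwidths, and that the local basin does not shrink with $m$. Put $d_i(x)=(1-x_i^2)^{1/2}$.

**Lemma 4.1.** *For all $h$ outside a discrete subset of $(0,\infty)$, we have $\tau(e_i)\ne0$ for every law in the list. For each such $h$, $d_i(x)\le c$ implies $d_i(\psi(x))\le Cd_i(x)^3$.*

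*Proof.* Since $y\phi_h'(y)=-\phi_h(y)-h^2\phi_h''(y)$, formula (2) becomes

$$\tau=1+(1+h^2)\,\mathbb E[u'(X)^2]+(2+h^2)\,\mathbb E[u''(X)]. \tag{20}$$

For the bounded variable $X=s_i$, this is real analytic in $h$. With $\beta=h^{-2}$, we have $u(y)=\text{const}-\beta y^2/2+\log\mathbb Ee^{\beta(ys_i-s_i^2/2)}$. Hence, as $\beta\to0$,

$$u'=(\beta^2-\beta)y+O(\beta^3),\qquad u''=-\beta+\beta^2-\tfrac12(\kappa_i+2)\beta^3+O(\beta^4).$$

So $\tau(e_i)=-\kappa_i\beta^2/2+O(\beta^3)$, which is not identically zero. Its zeros are therefore isolated.

Note that $\tau(-e_i)=\tau(e_i)$. By Lemma 3.1, $\|\zeta\|\ge|x^\top\zeta|=|\tau(x)|\ge c$ when $d_i(x)$ is small, uniformly in $m$. By (5) and Lemma 3.3, $\sum_{j\ne i}\zeta_j^2\le Cd_i(x)^6$. □

While all coordinates are small, (5) and (7) show that ANNICA nearly cubes them, as kurtosis-based FastICA does exactly [3]. Between that region and the local basins we have no control. The next lemma shows that, with probability bounded below, the orbit crosses the uncontrolled region in a single step. Its extreme-value scaling is that of the random energy model [16].

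**Lemma 4.2.** *Fix $h>0$, an integer $d\ge1$ and $\eta\in(0,1)$, and let $x^{(j+1)}=\psi(x^{(j)})$. For large $m$ there is $k=\log_3\log m+O(1)$ such that the following has probability at least $c$. The iterate $x=x^{(k+1)}$ is defined, and for some set $D$ of $d$ indices,*

$$\sum_{i\notin D}x_i^2\le\eta,\qquad|\kappa_i|x_i^2\le e^\eta|\kappa_{i'}|x_{i'}^2\quad(i,i'\in D).$$

*Proof.* Put $a_i=|\kappa_i|g_i^2$, and define unit vectors $z^{(j)}$ by $(z_i^{(j)})^2\propto a_i^{3^j}/|\kappa_i|$.

*Step 1: comparison with $z^{(j)}$.* Let $\Delta_j$ be the maximum minus the minimum, over $i$, of $\log|x_i^{(j)}/z_i^{(j)}|$. Then $\Delta_0=0$ and $|x_i^{(j)}|\le e^{\Delta_j}|z_i^{(j)}|$. If $\|x^{(j)}\|_\infty$ is small, Lemma 3.3 gives $\Gamma\ge A/2$ and $\Gamma_i/\Gamma=1+O(|x_i^{(j)}|)$. By (5), the next iterate is defined and

$$\Delta_{j+1}\le3\Delta_j+C\|x^{(j)}\|_\infty .$$

By induction,

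$$\Delta_{k+1}\le C\Sigma\quad\text{whenever}\quad\Sigma:=\sum_{l=0}^k3^l\|z^{(k-l)}\|_\infty\le c. \tag{21}$$

*Step 2: the scale.* Let $N(r)=\sum_i\mathbb P(a_i>r)$, and define $b$ by $N(b)=1$. Then $b$ is of order $\log m$. By (14), there is a constant $\lambda$ with

$$e^{cr}\le N(b-r)\le Ce^{\lambda r}\qquad(0\le r\le b).$$

Choose $k$ with $\lambda b\le3^k<3\lambda b$, and put $\xi_i=3^k\log(a_i/b)$. Then $(z_i^{(j)})^2\propto\exp(3^{j-k}\xi_i)/|\kappa_i|$. The function $\nu(r)=\sum_i\mathbb P(\xi_i>-r)=N(be^{-r/3^k})$ satisfies

$$\nu(r)\le Ce^r\quad(r\ge0),\qquad\nu(r)\ge e^{cr}\quad(0\le r\le3^k). \tag{22}$$

*Step 3: a favourable event.* Let $T>1$ be a large constant, and put $n_*=\lceil e^{2T}\rceil$. Consider the event that exactly $n_*$ of the $\xi_i$ lie in $(0,1]$, exactly $d$ lie in $(T,T+\eta/2]$, and no others are positive.

The expected number of positive $\xi_i$ is one, and $\max_i\mathbb P(\xi_i>0)\to0$. By (14), each of the two intervals has expected count bounded below. Poisson approximation shows that the event has probability at least $c(T,d,\eta)>0$ for large $m$.

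Condition on this event, and on the indices and values of the positive $\xi_i$. Let $D$ index the $d$ largest. The remaining variables are independent, each conditioned to be nonpositive. The constants below do not depend on $T$.

For $0\le l\le k$, let $n_l=\#\{i:\xi_i>-3^l\}$. This is a sum of independent indicators. It is at least $n_*$, and its mean is at least $\nu(3^l)-1$. Chebyshev's inequality gives $\mathbb En_l^{-1}\le6/\mathbb En_l$, so by (22),

$$\mathbb En_l^{-1/2}\le C\max(n_*,e^{c3^l})^{-1/2}\le Cn_*^{-3/8}e^{-c3^l/8}.$$

Since $\|z^{(k-l)}\|_\infty^2\le Ce^T/n_l$, we obtain $\mathbb E\Sigma\le Ce^{-T/4}$.

The first bound in (22) gives $\mathbb E\sum_{\xi_i\le0}e^{3\xi_i}\le C$. Therefore

$$\mathbb E\sum_{i\notin D}(z_i^{(k+1)})^2\le Ce^{-3T}(n_*+1)\le Ce^{-T}.$$

By Markov's inequality, with conditional probability at least $1/2$, both $\Sigma$ and this last sum are at most $Ce^{-T/4}$. For $i\in D$, the numbers $|\kappa_i|(z_i^{(k+1)})^2$ agree within a factor $e^{3\eta/2}$. For large $T$, (21) now gives the lemma with $2\eta$ in place of $\eta$. Since $\eta$ is arbitrary, this suffices. □

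**Theorem 4.3.** *Fix $h$ outside the discrete set of Lemma 4.1. The kurtoses may have either sign. There are $c,C>0$ such that, for every $m\ge2$, ANNICA converges to some $\pm e_i$ with probability at least $c$. More precisely, with probability at least $c$, there is an index $i$ with*

$$d_i(x^{(k+l)})\le2^{-3^l}\quad\text{for all }l\ge0,\qquad k=\lceil\log_3\log m+C\rceil .$$

*Proof.* For large $m$, apply Lemma 4.2 with $d=1$ and small $\eta$, and then iterate Lemma 4.1. Near $\pm e_i$ the signs do not alternate, since $x^\top\psi(x)>0$. For bounded $m$, the initial point lies in the local basin with probability bounded below. □

For sub-Gaussian sources, (5) and (7) give $\tau=-\frac16\sum_i\kappa_ix_i^4\Gamma_i>0$ whenever $\|x\|_\infty$ is small. So at every step of the transient in Lemma 4.2, the ANNICA direction points downhill for the function to be maximised. By Theorem 4.1, enforcing ascent with short steps would lower the success probability from a constant to at most $Ce^{-cm}$.

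The same proof, with $\Psi$ replaced by $G$, gives Theorem 4.3 for one-unit FastICA with any even smooth contrast $G$ whose derivatives are polynomially bounded. The required conditions are $\mathbb EG^{(4)}(Z)\ne0$ and $\mathbb E[G''(s_i)-s_iG'(s_i)]\ne0$.

## 5 Examples

**Example 1.** Uniform sources have $\kappa_i=-6/5$ and finite entropy. Let $h=(\lambda/m)^{1/4}$ with $\lambda>0$ fixed. By Theorem 4.2, as $m\to\infty$,

$$\limsup_{t\to\infty}\|x(t)\|_\infty\longrightarrow\begin{cases}1,&\lambda<6/5,\\0,&\lambda>6/5,\end{cases}$$

in probability, and the same holds for the lower limit. The barrier therefore concerns many sources and a fixed or slowly shrinking bandwidth. It does not conflict with the experiments in [1], where $m=9$.

**Example 2.** We show that the probability in Theorem 4.3 need not tend to one. Let $s_i=\pm1$ with equal probabilities, and let $h$ be small.

First take $m=2$ and $x=(\cos(\pi/4+\vartheta),\sin(\pi/4+\vartheta))$. Then $X$ takes the values $\pm\sqrt2\cos\vartheta$ and $\pm\sqrt2\sin\vartheta$. Near $\vartheta=0$, up to an error $O(e^{-c/h^2})$ in $C^2$,

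$$f=\text{const}+\tfrac12\log\big(1+e^{-4\sin^2\vartheta/h^2}\big).$$

Hence $f''(0)=-2/h^2+o(1)$, and $f'(0)=0$ by symmetry. At $\vartheta=0$, we have $u'=0$ and $u''=-1/h^2$ at each atom, up to exponentially small errors. So (20) gives $\tau=-2/h^2+o(1)$. The same computation applies at $e_i$, so Theorem 4.3 is available.

On the circle, ANNICA is the map $\vartheta\mapsto\vartheta-\arctan(f'/\tau)$. Its derivative at zero is $1-f''(0)/\tau=o(1)$. For small fixed $h$, the mixture $(e_1+e_2)/\sqrt2$ is therefore attracting.

For FastICA, such attractors are known to persist in higher dimension [9]. Here we need a basin that is uniform in $m$. Write $x=(x_1,x_2,x_\perp)$ and let

$$U=\{x\in S^{m-1}:\ x_1+x_2>0,\ |x_1-x_2|\le r,\ \|x_\perp\|\le r'\}.$$

Choose $r$ so that the planar map contracts by a factor $1/2$ on the arc $|x_1-x_2|\le2r$, $x_1+x_2>0$. As $r'\to0$, Lemmas 3.1 and 3.2 show that $\tau,\zeta_1,\zeta_2$ approach their values at $(x_1,x_2)/\|(x_1,x_2)\|$, uniformly on $U$ and in $m$. Also $\|\zeta_\perp\|\le Cr'^3$ by (5). Thus $\psi(U)\subset U$ for some $r'$ independent of $m$.

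By Lemma 4.2 with $d=2$, the orbit enters a signed and permuted copy of $U$ with probability bounded below. For binary sources and a small fixed bandwidth, the success probability of ANNICA therefore lies in $[c,1-c]$ for all $m\ge2$.

Both examples, like Theorems 4.2 and 4.3, refer to the ideal model. We have not determined the sample size that ANNICA needs, and we have not treated skewed sources.
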